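\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Noether's theorem for measurable controls with delays]{Noether's Symmetry Theorem for Bounded Measurable Optimal Controls with Time Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove Noether's theorem along bounded measurable optimal controls, for problems with finitely many constant, possibly incommensurate, delays in the state and the control, and for symmetries that preserve the delays. The memory term of the conserved quantity is a subsequential limit of weighted finite differences, whose weights are additional multipliers. For smooth data it is a Stieltjes integral with jump terms wherever the control has bounded variation. We also exhibit a smooth autonomous problem whose classical energy has no extension with finite memory that is conserved along all minimizers.
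\end{abstract}

\maketitle

\section{Introduction}

A symmetry of a variational problem is a family of transformations that leaves its data unchanged. Noether's theorem converts it into a quantity that is constant along the extremals. In optimal control without delays this works for all bounded measurable controls \cite{T1,T2}. Such generality matters, because optimal controls switch and may chatter.

Frederico and Torres \cite{FT} stated a Noether theorem for problems with one delay and continuous, unconstrained controls. Their quantity lacks a memory term and is not constant in general (see Remark~\ref{rem:false}). The extension to Lipschitz trajectories in \cite{FOT} assumes a delayed DuBois--Reymond condition, which does not follow from the Euler--Lagrange equation \cite{DKM}. The missing term is known in two situations. For smooth trajectories it is contained in the Noether theorem of Heredia and Llosa for nonlocal Lagrangians \cite{HL}, and a differential-difference form is due to Dorodnitsyn, Kozlov and Meleshko \cite{DKM,DKM2}. For autonomous control problems with delays in the state, Vinter \cite{V} proved constancy of the Hamiltonian with a correction term.

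When the control is delayed, the memory term contains the derivative of the control. This is a real obstacle. Jumps of an optimal control propagate from $t$ to $t\pm\tau$, so one has to multiply a Dirac mass by a function that jumps at the same point. It happens already for the minimizer of the first example of \cite{FT}. Commensurate delays can be removed by stacking the trajectory \cite{G}, but this gives only laws for sums over whole arithmetic progressions of times, and it is not available for incommensurate delays.

Here we remove all regularity assumptions on the control beyond boundedness and measurability. We allow finitely many arbitrary constant delays, a closed control set, abnormal extremals, and continuous data that are $C^1$ only in the states. The symmetry acts on time and state independently of the control, and its time component depends on $t$ alone and preserves the delays. The extremals satisfy the integral Weierstrass condition, as all minimizers do. We prove the following.
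\begin{enumerate}
\item Replace the derivative of the control by weighted finite differences. For each extremal the weights can be chosen so that Noether's quantity stays bounded and its total variation tends to zero with the step. Along a subsequence this yields an exact conservation law (Theorem~\ref{thm:main}).
\item For differentiable data and symmetries, the law is explicit wherever the control has bounded variation, up to a random order of switching at simultaneous jumps (Theorem~\ref{thm:bv}). In particular, the classical Noether quantity has the same value at any two times around which the control is smooth over a full delay, whatever the control does in between.
\item Some nonlocal information, such as the weights, is unavoidable. For a certain smooth autonomous problem, no formula with finite memory extends the classical energy to a constant of motion along all minimizers (Theorem~\ref{thm:nogo}).
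\end{enumerate}

The weights come from cooperative game theory. Our finite differences are weighted Shapley values \cite{KS}, and Lemma~\ref{lem:weights} is an approximate analogue, for a continuum of players, of the theorem of Monderer, Samet and Shapley that every point of the core is a weighted value \cite{MSS}; see also Weber \cite{W}. Its proof uses the level-set formula for the Lov\'asz extension \cite{Lo} and Ekeland's principle \cite{E}. That simultaneous jumps require extra data is familiar from nonconservative products \cite{DLM} and from impulsive delay systems \cite{FMV}. To our knowledge, these ideas have not been applied to Noether's theorem with delays before.

Section~\ref{sec:review} formulates the problem and reviews the case of Lipschitz controls. Section~\ref{sec:main} contains the main results and their Lagrangian form. Section~\ref{sec:ex} gives four examples.

\section{Review of Noether's Theorem for Lipschitz Controls}
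\label{sec:review}

Fix $0=\tau_0<\tau_1<\dots<\tau_k=\tau<t_2-t_1$ and put $K=\{0,\dots,k\}$. Bold letters collect delayed values: $\bq(t)=(q(t-\tau_j))_{j\in K}$, and likewise for other functions. The problem is to minimize
\begin{equation}\label{P}
\int_{t_1}^{t_2}L(t,\bq(t),\bu(t))\,dt
\quad\text{subject to}\quad
\dot q(t)=\varphi(t,\bq(t),\bu(t))\ \text{ a.e. on }[t_1,t_2].
\end{equation}
The state $q:[t_1-\tau,t_2]\to\R^n$ is Lipschitz. A \emph{control} is a bounded measurable function $u:[t_1-\tau,t_2]\to\Omega$, where $\Omega\subseteq\R^m$ is closed. Both $q$ and $u$ are prescribed on $[t_1-\tau,t_1]$, and $q(t_2)$ must lie in a given closed set. The functions $L$ and $\varphi$ of $(t,q_0,\dots,q_k,u_0,\dots,u_k)$ are defined and continuous on the whole Euclidean space, together with their first partial derivatives in $q_0,\dots,q_k$. The Hamiltonian is $H=p_0L+p\cdot\varphi$.

\begin{notation}
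Subscripts $t$, $q$, $q_j$, $u_j$ denote partial derivatives. We write $H(t)$, $H_{q_j}(t)$, $H_{u_j}(t)$ for the values at $(t,\bq(t),\bu(t),p(t))$, and we set them equal to zero for $t>t_2$. The same convention applies to $L$. Sums over $j$ without limits run over $K$.
\end{notation}

\begin{definition}[Pontryagin extremal]\label{def:ext}
An \emph{extremal} is an admissible pair $(q,u)$ together with a number $p_0\ge0$ and a Lipschitz function $p:[t_1,t_2]\to\R^n$, not both zero, such that
\begin{equation}\label{adj}
\dot p(t)=-\sum_jH_{q_j}(t+\tau_j)\quad\text{a.e.}
\end{equation}
and, for every control $v$ that equals $u$ on $[t_1-\tau,t_1]$,
\begin{equation}\label{W}
\int_{t_1}^{t_2}\bigl[H(t,\bq(t),\bv(t),p(t))-H(t)\bigr]dt\ge0.
\end{equation}
\end{definition}

\begin{theorem}[Boccia and Vinter {\cite[Theorem 2.1]{BV}}]\label{thm:pmp}
Every minimizer of \eqref{P}, global or local in the uniform norm of $q$, is an extremal. If $q(t_2)$ is free, one can take $p_0=1$ and $p(t_2)=0$.
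\end{theorem}

In \cite{BV} the competing controls need not be bounded. If $\Omega$ is unbounded, apply that theorem to the intersections of $\Omega$ with large balls, normalize $p_0+|p(t_2)|=1$, and pass to a limit. This is possible because the solution of \eqref{adj} depends linearly on $(p_0,p(t_2))$.

\begin{definition}[Invariance]\label{def:inv}
Consider transformations
\begin{equation}\label{tr}
\bar t=t+s\eta(t),\qquad \bar q=q+s\xi(t,q),\qquad \bar u=U_s(t,q,u),
\end{equation}
with $\eta$ and $\xi$ of class $C^1$. For $(t,q)$ in any compact set and $|s|$ small, $U_s(t,q,\cdot)$ is a bijection of $\Omega$. This map and its inverse are continuous in $(t,q,u)$ and tend to $u$ as $s\to0$, uniformly on compact sets. Put $\bar q_j=q_j+s\xi(t-\tau_j,q_j)$ and $\bar u_j=U_s(t-\tau_j,q_j,u_j)$. Problem \eqref{P} is \emph{invariant} under \eqref{tr} if, for some $\Phi(t,q)$ of class $C^1$,
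\begin{equation}\label{inv}
\begin{aligned}
(1+s\dot\eta)\,L(\bar t,\bar\bq,\bar\bu)&=L+s(\Phi_t+\Phi_q\cdot\varphi)+o(s),\\
(1+s\dot\eta)\,\varphi(\bar t,\bar\bq,\bar\bu)&=\varphi+s(\xi_t+\xi_q\varphi)+o(s),
\end{aligned}
\end{equation}
uniformly on compact sets of $(t,\bq,\bu)$ with $\bu\in\Omega^{k+1}$. On the right, $L,\varphi$ are taken at $(t,\bq,\bu)$ and $\Phi,\xi$ at $(t,q_0)$. The transformations \emph{preserve the delays} if $\eta(t-\tau_j)=\eta(t)$ for all $t\in\R$ and all $j$.
\end{definition}

Some statements use the following additional hypothesis.
\begin{itemize}
\item[(D)] $L$ and $\varphi$ have continuous partial derivatives in $u_0,\dots,u_k$, and $U_s=u+s\varrho(t,q,u)+o(s)$ uniformly on compact sets, with $\varrho$ continuous.
\end{itemize}
If $\Omega=\R^m$ and (D) holds, bijectivity is no restriction. One can replace $U_s$ by $u+s\varrho_s$, where the $\varrho_s$ are smooth and compactly supported, $\varrho_s\to\varrho$ locally uniformly, and $|s|\,\|\varrho_s\|_{C^1}\to0$.

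\begin{theorem}[Necessary condition of invariance]
Let \eqref{P} be invariant, and put $\varsigma=-\xi_q^{T}p-p_0\Phi_q$ and $\beta=p\cdot\xi_t+p_0\Phi_t$. Then, uniformly on compact sets,
\begin{equation}\label{invH}
(1+s\dot\eta)\,H(\bar t,\bar\bq,\bar\bu,p+s\varsigma)=H(t,\bq,\bu,p)+s\beta+o(s).
\end{equation}
\end{theorem}

\begin{proof}
Multiply the two lines of \eqref{inv} by $p_0$ and by $p+s\varsigma$, and add.
\end{proof}

Note that $\varsigma$ and $\beta$ do not depend on the controls. Along an extremal we write $\xi(t)=\xi(t,q(t))$, and similarly for $\Phi,\varrho,\varsigma,\beta$. Put $\sigma=\xi-\eta\dot q$ and
\begin{equation}\label{N}
N(t)=-p(t)\cdot\xi(t)-p_0\Phi(t)-\sum_{j=1}^k\int_t^{t+\tau_j}H_{q_j}(r)\cdot\sigma(r-\tau_j)\,dr.
\end{equation}
This function is Lipschitz along every extremal. From \eqref{adj} and the identity $p\cdot\dot\xi+p_0\dot\Phi=\beta-\varsigma\cdot\dot q$ we get
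\begin{equation}\label{dN}
\dot N+\beta=\sum_jH_{q_j}(t)\cdot\sigma(t-\tau_j)+\dot q\cdot(\varsigma-\eta\dot p)\quad\text{a.e.}
\end{equation}

\begin{theorem}[Noether's theorem for Lipschitz controls; cf.\ \cite{DKM,HL,V}]\label{thm:smooth}
Let $L,\varphi\in C^1$ and $\Omega=\R^m$. Assume invariance and \textup{(D)}. Along an extremal with Lipschitz control, the quantity
\begin{equation}\label{C}
C(t)=\eta(t)H(t)+N(t)-\sum_{j=1}^k\int_t^{t+\tau_j}H_{u_j}(r)\cdot(\varrho-\eta\dot u)(r-\tau_j)\,dr
\end{equation}
satisfies
\begin{equation}\label{dC}
\dot C(t)=\sum_j\bigl(\eta(t)-\eta(t-\tau_j)\bigr)V_j(t),
\end{equation}
where $V_j(t)=H_{q_j}(t)\cdot\dot q(t-\tau_j)+H_{u_j}(t)\cdot\dot u(t-\tau_j)$. Thus $C$ is constant if the delays are preserved.
\end{theorem}

\begin{proof}
Differentiating \eqref{invH} at $s=0$ gives
\[
\dot\eta H+\eta H_t+\sum_j\bigl[H_{q_j}\cdot\xi(t-\tau_j)+H_{u_j}\cdot\varrho(t-\tau_j)\bigr]+\varsigma\cdot\dot q=\beta.
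\]
The chain rule gives $\dot H=H_t+\sum_jV_j+\dot p\cdot\dot q$, and \eqref{W} gives
\begin{equation}\label{stat}
\sum_jH_{u_j}(t+\tau_j)=0.
\end{equation}
Insert these three identities and \eqref{dN} into the derivative of \eqref{C}.
\end{proof}

\begin{remark}\label{rem:false}
The quantity of \cite{FT} is $\eta H-p\cdot\xi$, without the integrals. Take $k=\tau=1$, $L=u_0^2+q_1^2/2$, $\varphi=1$, $[t_1,t_2]=[-1,1]$, $q=t$, $u=0$ and $p_0=1$. The problem is autonomous, but $\dot H=-1$ on $(-1,0)$. So the integrals are needed. In \cite{FT} the generators $\eta,\xi$ may depend on $(t,q,u)$. Our class is narrower, and \eqref{dC} shows why $\eta$ has to be restricted.
\end{remark}

\section{Main Results: Noether type theorems for measurable controls}
\label{sec:main}

Section~\ref{sub:oc} proves the general theorem, and Section~\ref{sub:bv} computes its memory term where the control has bounded variation. Section~\ref{sub:nogo} rules out a formula with finite memory. Section~\ref{sub:cv} gives the Lagrangian form.

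\subsection{Optimal control with time delays}\label{sub:oc}

In Sections~\ref{sub:oc} and~\ref{sub:bv}, problem \eqref{P} is invariant under transformations that preserve the delays, and an extremal is fixed. The parameter $s\ne0$ is small and has a fixed sign, chosen so that $s\eta(t_2)\le0$.

The map $T_st=t+s\eta(t)$ is an increasing $C^1$ diffeomorphism of $\R$ that commutes with the shifts by $\tau_j$. Let $R_s$ be its inverse, and put
\[
a_s=\max\{t_1,T_st_1\},\qquad b_s=T_st_2\in(t_2-\tau_1,t_2].
\]
Define the transformed triple by
\[
q_s(T_st)=q(t)+s\xi(t),\quad u_s(T_st)=U_s(t,q(t),u(t)),\quad p_s(T_st)=p(t)+s\varsigma(t).
\]
Then $\bq_s(T_st)=\bar\bq$ and $\bu_s(T_st)=\bar\bu$. On the common domains, as $s\to0$,
\begin{equation}\label{conv}
\frac{q_s-q}{s}\to\sigma,\qquad \frac{p_s-p}{s}\to\varsigma-\eta\dot p,\qquad u_s\to u
\end{equation}
boundedly and in measure. The first two limits hold at the points of differentiability of the Lipschitz functions $q$ and $p$. The third follows by approximating $u$ in $L^1$ by continuous functions.

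For $t\in(a_s,t_2)$ and $S\subseteq K$, let $g_t(S)$ be the value of $H(t,\bq(t),\cdot,p(t))$ at the point whose $j$th entry is $u_s(t-\tau_j)$ for $j\in S$ and $u(t-\tau_j)$ for $j\notin S$. There is one exception. If $t>b_s$ and $0\in S$, then $u_s(t)$ is undefined, and we put $g_t(S)=0$. For nonempty $S$ define the mixed differences
\[
\Delta_S(t)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g_t(S'),
\]
extended by zero outside $(a_s,t_2)$. They are bounded uniformly in $s$, and
\begin{equation}\label{mob}
g_t(S)-g_t(\emptyset)=\sum_{\emptyset\ne S'\subseteq S}\Delta_{S'}(t).
\end{equation}

\begin{definition}[Weighted Noether quantity]
A \emph{weight} is a continuous function $w:\R\to(0,\infty)$. Put
\begin{equation}\label{D}
D_j^w(t)=\sum_{S\ni j}\frac{w(t-\tau_j)}{\sum_{i\in S}w(t-\tau_i)}\,\Delta_S(t),\qquad j\in K,
\end{equation}
and, for $t\in[a_s,b_s]$,
\[
M_s^w(t)=\frac1s\sum_{j=1}^k\int_t^{t+\tau_j}D_j^w(r)\,dr,\qquad
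C_s^w(t)=\frac1s\int_{R_st}^tH(r)\,dr+N(t)-M_s^w(t).
\]
\end{definition}

By \eqref{mob}, $\sum_jD_j^w(t)=g_t(K)-g_t(\emptyset)$. Thus $D_j^w$ is the share of the $j$th control argument in the increment of $H$, and $C_s^w$ is a finite-difference version of \eqref{C}. The weight only decides how the mixed differences with $|S|\ge2$ are shared.

\begin{lemma}\label{lem:id}
There are functions $e_s$ with $\|e_s\|_{L^1(a_s,b_s)}\to0$ such that, for every weight $w$,
\[
\dot C_s^w(t)=-\frac1s\sum_jD_j^w(t+\tau_j)+e_s(t)\quad\text{a.e. on }(a_s,b_s).
\]
\end{lemma}

\begin{proof}
By \eqref{invH} at time $R_st$ and the continuity of $\beta$,
\[
H(t,\bq_s,\bu_s,p_s)=R_s'(t)H(R_st)+s\beta(t)+o(s)
\]
uniformly on $(a_s,b_s)$. On the other hand $g_t(K)=H(t,\bq,\bu_s,p)$. The mean value theorem in $(\bq,p)$, together with \eqref{conv} and \eqref{dN}, gives
\[
H(t,\bq_s,\bu_s,p_s)=g_t(K)+s(\dot N+\beta)+o(s)\quad\text{in }L^1(a_s,b_s).
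\]
Hence, in $L^1(a_s,b_s)$,
\[
\frac{d}{dt}\Bigl[\frac1s\int_{R_st}^tH(r)\,dr+N(t)\Bigr]
=\frac{g_t(\emptyset)-g_t(K)}{s}+o(1)=-\frac1s\sum_jD_j^w(t)+o(1),
\]
with an error independent of $w$. Now subtract $\dot M_s^w=s^{-1}\sum_j[D_j^w(t+\tau_j)-D_j^w(t)]$.
\end{proof}

We therefore need a substitute for \eqref{stat}. For a measurable set $A\subseteq\R$ put
\begin{equation}\label{G}
G(A)=\int_\R\sum_{S\ne\emptyset}\Delta_S(t)\prod_{j\in S}\one_A(t-\tau_j)\,dt.
\end{equation}
By \eqref{mob},
\[
G(A)=\int_{a_s}^{t_2}\bigl[g_t(\{j:t-\tau_j\in A\})-g_t(\emptyset)\bigr]dt,
\]
which is the cost of replacing $u$ by $u_s$ on $A$. The next lemma is a delayed form of the classical comparison behind the constancy of the Hamiltonian.

\begin{lemma}\label{lem:swap}
There are numbers $\eps_s>0$ with $\eps_s/s\to0$ such that, for all measurable $A\subseteq(a_s,b_s)$,
\[
G(A)\ge0,\qquad G(\R\setminus A)\ge G(\R)-\eps_s.
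\]
\end{lemma}

\begin{proof}
The first inequality is \eqref{W} for the control that equals $u_s$ on $A$ and $u$ elsewhere.

For the second, let $z$ equal $u$ on $A$ and $u_s$ on the rest of $[T_st_1-\tau,b_s]$. If $t>b_s$, then $t\notin A$, so $g_t(\{j:t-\tau_j\notin A\})=g_t(K)=0$. Therefore
\[
G(\R\setminus A)-G(\R)=\int_{a_s}^{b_s}\bigl[H(t,\bq,\bz,p)-H(t,\bq,\bu_s,p)\bigr]dt.
\]
Let $\omega$ be a bounded nondecreasing modulus of continuity of the gradient of $H$ in $(\bq,p)$, on a ball containing all the arguments that occur. The gradient in $(\bq,p)$ of the bracket is bounded by $\omega(|\bz-\bu_s|)\le\omega(|\bu-\bu_s|)$. By \eqref{conv}, replacing $(\bq,p)$ by $(\bq_s,p_s)$ changes the integral by at most
\[
O(|s|)\int_{a_s}^{b_s}\omega(|\bu-\bu_s|)\,dt=o(s),
\]
uniformly in $A$. After this replacement we may integrate over $(T_st_1,T_st_2)$, because $\bz=\bu_s$ for $t\le a_s$.

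Define $v$ by $U_s(r,q(r),v(r))=z(T_sr)$. This is a control, it equals $u$ on $[t_1-\tau,t_1]$, and it is bounded independently of $s$ and $A$. Substitute $t=T_sr$ and apply \eqref{invH} to $\bv$ and to $\bu$. The terms $s\beta$ cancel, and
\[
G(\R\setminus A)-G(\R)=\int_{t_1}^{t_2}\bigl[H(r,\bq,\bv,p)-H(r)\bigr]dr+o(s)
\]
uniformly in $A$. The integral is nonnegative by \eqref{W}.
\end{proof}

The following lemma produces the weights. It uses no arithmetic property of the delays.

\begin{lemma}\label{lem:weights}
Let $\Delta_S\in L^1(\R)$, $\emptyset\ne S\subseteq K$, be arbitrary, and define $D_j^w$ and $G$ by \eqref{D} and \eqref{G}. Let $B$ be a bounded open interval and $\eps>0$. Suppose that $G(A)\ge0$ and $G(\R\setminus A)\ge G(\R)-\eps$ for all measurable $A\subseteq B$. Then there is a weight $w$ such that
\[
\int_B\Bigl|\sum_jD_j^w(t+\tau_j)\Bigr|\,dt\le2\eps.
\]
\end{lemma}

\begin{proof}
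Let $X$ be the Banach space of continuous functions on $\R$ that vanish outside $B$, with the supremum norm. For $\theta\in X$ put
\begin{align*}
\Psi(\theta)&=\int_\R\sum_{S\ne\emptyset}\Delta_S(t)\,\log\sum_{j\in S}e^{\theta(t-\tau_j)}\,dt,\\
\Psi_\infty(\theta)&=\int_\R\sum_{S\ne\emptyset}\Delta_S(t)\,\max_{j\in S}\theta(t-\tau_j)\,dt.
\end{align*}
The functional $\Psi$ is Lipschitz, and $|\Psi-\Psi_\infty|\le\log(k+1)\sum_S\|\Delta_S\|_{L^1}$. With $w=e^\theta$, the derivative of $\Psi$ in the direction $\zeta\in X$ is
\begin{equation}\label{grad}
\Psi'(\theta)\zeta=\int_\R\sum_jD_j^w(t)\,\zeta(t-\tau_j)\,dt=\int_B\zeta(t)\sum_jD_j^w(t+\tau_j)\,dt.
\end{equation}

Let $A_y=\{t\in\R:\theta(t)\le y\}$. Apply the identity
\[
x=\int_0^\infty(1-\one_{x\le y})\,dy-\int_{-\infty}^0\one_{x\le y}\,dy
\]
to $x=\max_{j\in S}\theta(t-\tau_j)$. Fubini's theorem gives
\[
\Psi_\infty(\theta)=\int_0^{\|\theta\|}\bigl[G(\R)-G(A_y)\bigr]dy-\int_{-\|\theta\|}^0G(A_y)\,dy.
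\]
For $y>0$ we have $\R\setminus A_y\subseteq B$, and for $y<0$ we have $A_y\subseteq B$. The hypotheses thus give $\Psi_\infty(\theta)\le\eps\|\theta\|$.

It follows that the continuous function $F(\theta)=\eps\|\theta\|-\Psi(\theta)$ is bounded below on $X$. By Ekeland's principle \cite{E}, there is $\theta\in X$ with $F(\theta+\zeta)\ge F(\theta)-\eps\|\zeta\|$ for all $\zeta\in X$. Then $\Psi(\theta+\zeta)-\Psi(\theta)\le2\eps\|\zeta\|$ for all $\zeta$, so the linear functional \eqref{grad} has norm at most $2\eps$. That norm is the integral in the statement.
\end{proof}

We can now prove the main theorem. It does not use hypothesis (D).

\begin{theorem}[Noether's theorem with time delays for measurable controls]\label{thm:main}
Let \eqref{P} be invariant under transformations \eqref{tr} that preserve the delays. For every extremal, and in particular for every minimizer, there are weights $w_s$ such that the functions $C_s^{w_s}$ are uniformly bounded for small $|s|$ and
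\begin{equation}\label{var}
\lim_{s\to0}\int_{a_s}^{b_s}\bigl|\dot C_s^{w_s}(t)\bigr|\,dt=0.
\end{equation}
Every sequence $s\to0$ has a subsequence along which $C_s^{w_s}$ tends uniformly to a constant $c$. Along this subsequence the limit $M(t)=\lim M_s^{w_s}(t)$ exists almost everywhere, and
\begin{equation}\label{law}
\eta(t)H(t)+N(t)-M(t)=c\quad\text{for a.e. }t\in[t_1,t_2].
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:swap}, we can apply Lemma~\ref{lem:weights} with $B=(a_s,b_s)$ and $\eps=\eps_s$. Let $w_s$ be the resulting weight. By Lemma~\ref{lem:id}, the integral in \eqref{var} is at most $2\eps_s/|s|+\|e_s\|_{L^1}$, which tends to zero.

The functions $D_j^w$ are bounded uniformly in $s$ and $w$ and vanish after $t_2$, while $t_2-b_s=O(|s|)$. Hence $M_s^{w_s}(b_s)$ and $C_s^{w_s}(b_s)$ are bounded. With \eqref{var}, this gives the uniform bound and the uniformly convergent subsequence. Finally, $s^{-1}\int_{R_st}^tH\to\eta(t)H(t)$ at every Lebesgue point of $H$.
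\end{proof}

\begin{remark}[Arbitrary weights]
The coefficient of $\Delta_S(r)$ in $sM_s^w(t)$ lies in $[0,1]$, and it does not depend on $w$ when $|S|=1$. Along the subsequence, for every $t\in(t_1,t_2)$ and every weight $w$, we therefore have
\[
\limsup|C_s^w(t)-c|\le\limsup\frac1{|s|}\sum_{|S|\ge2}\int_t^{t+\tau}|\Delta_S(r)|\,dr.
\]
So the error made by using, say, $w=1$ is controlled by one window. It does not accumulate along the trajectory.
\end{remark}

\begin{remark}[DuBois--Reymond condition]
If $L$ and $\varphi$ are also $C^1$ in $t$, adjoining $t$ as a state makes the problem autonomous. Theorem~\ref{thm:main} with $\eta=1$, $\xi=0$, $\Phi=0$ and $U_s=u$ then gives $H(t)+N(t)-M(t)+\int_t^{t_2}H_t(r)\,dr=c$ along every extremal, with no symmetry assumption.
\end{remark}

\subsection{Controls of bounded variation}\label{sub:bv}

The \emph{window} of $t\in(t_1,t_2)$ is $[t-\tau,\min\{t+\tau,t_2\}]$. We call $t$ a \emph{BV time} if $u$ agrees almost everywhere with a function of bounded variation on a neighbourhood of the window in $[t_1-\tau,t_2]$. We call $t$ a \emph{smooth time} if that function can be taken absolutely continuous. On such neighbourhoods we use the left-continuous representative of $u$, and $u^c$ denotes its continuous part. Nothing is assumed about $u$ elsewhere.

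Let $Z$ be the set of $r\le t_2$ that lie in $(t,t+\tau)$ for some BV time $t$, and for which $r=t_2$ or $\bu$ jumps at $r$. This set is countable. For $r\in Z$, let $\hat g_r(S)$ be the value of $H(r,\bq(r),\cdot,p(r))$ with entries $u((r-\tau_j)+)$ for $j\in S$ and $u((r-\tau_j)-)$ for $j\notin S$. As before, $\hat g_{t_2}(S)=0$ if $0\in S$. Given a probability $\mu_r$ on the linear orderings of $K$, let $P_j$ be the set of predecessors of $j$, and put
\[
d_j(r)=\mathbb E_{\mu_r}\bigl[\hat g_r(P_j\cup\{j\})-\hat g_r(P_j)\bigr].
\]
This is the expected increment of $H$ due to the $j$th control argument when the arguments switch one at a time, in random order. Under (D) and for $j\ge1$, $|d_j(r)|$ is at most a constant times the size of the jump of $u$ at $r-\tau_j$. So the series below converge absolutely.

\begin{theorem}[Noether's theorem in Stieltjes form]\label{thm:bv}
Assume the hypotheses of Theorem~\ref{thm:main} and \textup{(D)}. For every extremal there are a constant $c$ and probabilities $\mu_r$, $r\in Z$, such that at almost every BV time $t$
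\begin{multline}\label{bv}
\eta(t)H(t)+N(t)+\sum_{j=1}^k\ \sum_{r\in Z\cap(t,t+\tau_j)}\eta(r)\,d_j(r)\\
-\sum_{j=1}^k\int_t^{t+\tau_j}H_{u_j}(r)\cdot\bigl[\varrho(r-\tau_j)\,dr-\eta(r)\,du^c(r-\tau_j)\bigr]=c.
\end{multline}
In particular, the classical quantity \eqref{C} equals the same constant $c$ at all smooth times.
\end{theorem}

\begin{proof}
We compute $M$ in \eqref{law} along a further subsequence, writing $D_j=D_j^{w_s}$.

\emph{Step 1: random orders} (cf.\ \cite{KS}). Fix $x$. Take independent exponential random variables with rates $w_s(x-\tau_j)$, $j\in K$, and order $K$ by decreasing values. The index $j\in S$ comes last in $S$ with probability $w_s(x-\tau_j)/\sum_{i\in S}w_s(x-\tau_i)$. By \eqref{mob} and \eqref{D},
\begin{equation}\label{ro}
D_j(x)=\mathbb E\bigl[g_x(P_j\cup\{j\})-g_x(P_j)\bigr].
\end{equation}

\emph{Step 2: jumps.} For $r\in Z$, let $I_s(r)$ be the closed interval with endpoints $r$ and $T_sr$. Its length is $|s\eta(r)|$, and it consists of the points $x$ such that $r$ lies between $x$ and $R_sx$.

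If $s\eta(r)<0$, then $g_x(S)\to\hat g_r(S)$ uniformly for $x$ in the interior of $I_s(r)$. This includes the case $r=t_2$ with $\eta(t_2)\ne0$. Average the law of the ordering in \eqref{ro} over $x\in I_s(r)$, and let $\mu_r$ be a subsequential limit of these averages. If $s\eta(r)>0$, then $g_x(S)\to\hat g_r(K\setminus S)$, and we define $\mu_r$ in the same way after reversing the ordering. If $\eta(r)=0$, choose $\mu_r$ arbitrarily. A diagonal subsequence serves all $r\in Z$, and in all three cases
\begin{equation}\label{jump}
\frac1s\int_{I_s(r)}D_j(x)\,dx\to-\eta(r)\,d_j(r).
\end{equation}

\emph{Step 3: the remaining part.} Fix a BV time $t$ such that no $t+\tau_i$, $i\in K$, is a jump point of $\bu$ or equals $t_2$. This excludes countably many $t$. Fix $j\ge1$ and $\eps>0$, and put $J=(t,\min\{t+\tau_j,t_2\})$. Choose a finite set $Z'\subseteq Z\cap\bar J$, containing $t_2$ if $t_2\in\bar J$, such that the other jumps of $\bu$ in some neighbourhood of $\bar J$ have total size less than $\eps$. Put $J_s=J\setminus\bigcup_{r\in Z'}I_s(r)$.

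For small $s$ we have $|\bu_s-\bu|\le2\eps$ on $J_s$. Bounded variation and (D) give $\int_{J_s}|\bu_s-\bu|=O(|s|)$, with a constant independent of $\eps$. Let $\omega$ be a modulus of continuity of $H_{u_j}$ on a large ball. By \eqref{ro} and the mean value theorem,
\[
\frac1s\int_{J_s}D_j\,dx=\frac1s\int_{J_s}H_{u_j}(x)\cdot(u_s-u)(x-\tau_j)\,dx+O(\omega(2\eps)).
\]
Put $y(x)=u^c(x-\tau_j)$. Then $(u_s-u)(x-\tau_j)$ equals
\begin{equation}\label{split}
s\varrho(R_sx-\tau_j)+y(R_sx)-y(x)+o(s)
\end{equation}
plus the signed jumps of $u(\cdot-\tau_j)$ between $x$ and $R_sx$. The integral of the size of these jumps over $J_s$ is at most $\eps|s|\,\|\eta\|_\infty$. Expression \eqref{split} tends to zero uniformly, and $J\setminus J_s$ has measure $O(|s|)$ for fixed $Z'$. So we may integrate \eqref{split} over $J$ instead of $J_s$.

The term with $\varrho$ gives $\int_JH_{u_j}(x)\cdot\varrho(x-\tau_j)\,dx$ in the limit. For the term with $y$, put $f=\one_JH_{u_j}$. By Fubini's theorem,
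\[
\frac1s\int f(x)\cdot\bigl[y(R_sx)-y(x)\bigr]dx
=-\int\Bigl(\frac1s\int_r^{T_sr}f(x)\,dx\Bigr)\cdot dy(r)\to-\int\eta f\cdot dy.
\]
The limit holds by dominated convergence, since $f$ is bounded and continuous off a countable set and $dy$ has no atoms.

Add \eqref{jump} for $r\in Z'$, and let $s\to0$ and then $\eps\to0$. Summing over $j$ identifies $M(t)$, and \eqref{law} becomes \eqref{bv}. At a smooth time the jump terms vanish and the left side of \eqref{bv} is $C(t)$. The smooth times form an open set on which $C$ is continuous, which proves the last assertion.
\end{proof}

\subsection{Nonexistence of a constant of motion with finite memory}\label{sub:nogo}

The weights, and the probabilities $\mu_r$, depend on the whole extremal. One might hope for a different formula that uses only a bounded window around $t$, as \eqref{C} does. The next theorem excludes this, with no regularity assumption on the formula.

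\begin{theorem}\label{thm:nogo}
There are autonomous $C^\infty$ data $L,\varphi$, with $n=m=k=\tau=1$ and $\Omega=\R$, with the following property. Consider the minimizers with free endpoint, for all horizons and histories, with $p_0=1$ and $p(t_2)=0$. For no $\ell>1$ is there a real function $\mathcal C$ of $t$ and of the restriction of $(q,u,p)$ to $[t-\ell,t+\ell]$ such that, along each of these minimizers and for $t\in(t_1+\ell,t_2-\ell)$,
\begin{itemize}
\item[(a)] $\mathcal C$ is almost everywhere constant;
\item[(b)] $\mathcal C$ equals the quantity \eqref{C} of time translations whenever $u$ is constant on $[t-\ell,t+\ell]$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $f\in C^\infty(\R)$ that vanishes near the integers, with $f(t+1)=-f(t)$, $0\le f\le1$ on $[0,1]$, and $f(1/2)=1$. Then $|f|$ is smooth and $1$-periodic. Let $\varphi=1$. For $u_0,u_1\in\{0,1,2\}$ put
\[
L(q_0,u_0,u_1)=\cos\pi q_0+f(q_0)\,(\one_{u_0=1}+\one_{u_1=1})+\chi(q_0;u_1\to u_0),
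\]
where the cost $\chi$ of a transition is
\[
\begin{array}{c|c|c|c}
a\to a,\ \ 2\to0&0\to1&2\to1&1\to0,\ \ 1\to2,\ \ 0\to2\\ \hline
0&|f(q_0)|&-|f(q_0)|&3
\end{array}
\]
Extend $L$ to real controls as $\sum_{a,b}\psi_a(u_0)\psi_b(u_1)L(q_0,a,b)$, where $\psi_0,\psi_1,\psi_2$ is a smooth nonnegative partition of unity with $\psi_a(a)=1$.

Let $t_1=0$ and $q(t)=t$, and let $\nu>2\ell+1$ be an even integer. We use two problems with constant control history $\gamma$:
\[
\text{(I)}\ \ \gamma=0,\ t_2=2\nu;\qquad\qquad\text{(II)}\ \ \gamma=2,\ t_2=2\nu+1.
\]
For a control with values in $\{0,1,2\}$, the middle term of $L$ telescopes, and the cost is
\[
\int_0^1\Bigl[(-1)^{t_2-1}f(x)\one_{u(x+t_2-1)=1}+\sum_{i=0}^{t_2-1}\chi\bigl(x;u(x+i-1)\to u(x+i)\bigr)\Bigr]dx.
\]
We claim that the bracket is nonnegative. If it contains $l\ge1$ transitions of cost $3$, it contains at most $l+1$ transitions $2\to1$, so it is at least $3l-(l+1)-1\ge0$. Otherwise the sequence $u(x+i)$ enters the value $1$ at most once and never leaves it. If it does not enter, the bracket is $0$. In (I) it can enter only from $0$, and the bracket is $-f(x)+f(x)=0$. In (II) the bracket is $0$ if it enters from $2$, and $2f(x)$ if it enters from $0$. This proves the claim.

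For a real control, the sum of $L$ along $x+\mathbb Z$ is an average of such sums for sequences in $\{0,1,2\}$, whose entries are drawn independently with probabilities $\psi_a(u(x+i))$. So every control has nonnegative cost.

In both problems let $u=\gamma$ for $t<\nu$. For $t\ge\nu$, let $u(t)=1$ if the fractional part of $t$ is less than $1/2$, and $u(t)=0$ otherwise. Both controls have cost zero, so both are minimizers.

Put $\tilde p=p+\cos\pi t$ and $\tilde L=L-\cos\pi q_0$. Then $\dot{\tilde p}=-\tilde L_{q_0}$ and $\tilde p(t_2)=(-1)^{t_2}$. For $t>\nu+1$ we have $\tilde L=2f\one_{u=1}$ in both problems, so $\tilde p(i+1)-\tilde p(i)=-2(-1)^i$ for integers $i$ with $\nu+1\le i<t_2$. It follows that $\tilde p(i)=(-1)^i$ for $\nu+1\le i\le t_2$, and that the two triples $(q,u,p)$ coincide on $[\nu+1,2\nu]$.

On $(\nu,\nu+1)$ we have $\tilde L=2f\one_{u=1}$ in (I) and $\tilde L=0$ in (II). On $(0,\nu)$ we have $\tilde L=0$ in both. Hence, on $(0,\nu)$, $H=\tilde p$ equals $1$ in (I) and $-1$ in (II). For $\ell<t<\nu-\ell$ the quantity \eqref{C} is $H(t)$. By (a) and (b), $\mathcal C=1$ almost everywhere in (I), and $\mathcal C=-1$ almost everywhere in (II). But $\mathcal C$ has the same arguments in both problems for $t$ in the nonempty interval $(\nu+1+\ell,2\nu-\ell)$. This is a contradiction.
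\end{proof}

\subsection{Calculus of variations with time delays}\label{sub:cv}

Take $\varphi=u_0$ and $\Omega=\R^n$, so that we minimize $\int_{t_1}^{t_2}L(t,\bq,\dot\bq)\,dt$ over Lipschitz functions. With
\[
U_s(t,q,u)=\frac{u+s(\xi_t+\xi_qu)}{1+s\dot\eta},
\]
the second line of \eqref{inv} holds identically, and invariance is a condition on $L$ alone.

\begin{corollary}[Noether's theorem in Lagrangian form]
Let $L\in C^1$ be invariant under transformations that preserve the delays. Let $q$ be a minimizer among Lipschitz functions, and put $\Pi(t)=\sum_jL_{u_j}(t+\tau_j)$. Then
\[
\Pi\cdot\xi+(L-\Pi\cdot\dot q)\,\eta-\Phi-\sum_{j=1}^k\int_t^{t+\tau_j}L_{q_j}(r)\cdot\sigma(r-\tau_j)\,dr-M(t)
\]
is constant almost everywhere on $[t_1,t_2]$, with $M$ as in Theorem~\ref{thm:main}. At almost every BV time, $M$ can be taken in the form given by Theorem~\ref{thm:bv}.
\end{corollary}

\begin{proof}
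By Theorem~\ref{thm:pmp}, $q$ is an extremal. If $p_0=0$, then \eqref{W} forces $p=0$, so we may take $p_0=1$. Condition \eqref{W} implies \eqref{stat}, that is, $p=-\Pi$ almost everywhere. Substitute this into \eqref{law}. Hypothesis (D) holds, so Theorem~\ref{thm:bv} applies.
\end{proof}

For $k=1$ the first two terms form the quantity of \cite{FT}. In contrast with \cite{FOT}, no DuBois--Reymond condition is assumed.

\section{Examples}\label{sec:ex}

All the examples are autonomous. We take $\eta=1$, $\xi=0$, $\Phi=0$, $U_s=u$ and $s=-h<0$, so that $u_s(t)=u(t+h)$.

\begin{example}
The first example of \cite{FT} is to minimize $\int_0^3(\dot q(t)+\dot q(t-1))^2dt$ with $q=-t$ on $[-1,0]$ and $q(3)=2$. In terms of $y(t)=\dot q(t)+\dot q(t-1)$, the endpoint condition reads $\int_0^1y+\int_2^3y=1$. So the unique Lipschitz minimizer has $y=\frac12,0,\frac12$ and $\dot q=\frac32,-\frac32,2$ on the three unit intervals, and $p=-1$. The quantity of \cite{FT} takes the values $-\frac54,\frac32,-\frac74$, and \eqref{C} is undefined.

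Let $\lambda_r$ be the probability that $u_0$ switches first at $r=1,2,3$. The left side of \eqref{bv} takes the values
\[
\tfrac{15}2-15\lambda_1,\qquad \tfrac{21}2-21\lambda_2,\qquad 14-\tfrac{63}4\lambda_3.
\]
These coincide for $(\lambda_1,\lambda_2,\lambda_3)=(\frac12,\frac12,\frac89)$, among other choices. There is no smooth time here, and \eqref{bv} does not determine $c$ uniquely.
\end{example}

\begin{example}
Suppose that the controls enter additively, as in problems affine in the controls:
\[
L=\sum_jL^j(\bq,u_j),\qquad \varphi=\sum_j\varphi^j(\bq,u_j),
\]
where each term satisfies the standing assumptions. The delays are arbitrary. Put $H^j(r,v)=p_0L^j(\bq(r),v)+p(r)\cdot\varphi^j(\bq(r),v)$. For $r<b_s$ the differences with $|S|\ge2$ vanish, so for every weight
\[
D_j^w(r)=H^j(r,u(r+h-\tau_j))-H^j(r,u(r-\tau_j)).
\]
Shift the variable of integration in the first term by $h$, and use that $H^j$ is Lipschitz in $r$. Theorem~\ref{thm:main} then shows that
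\[
\sum_jH^j(t+\tau_j,u(t))+\sum_{j=1}^k\int_t^{t+\tau_j}\bigl[H_{q_j}(r)\cdot\dot q(r-\tau_j)-(\partial_1H^j)(r,u(r-\tau_j))\bigr]dr
\]
is constant almost everywhere on $(t_1,t_2-\tau)$, along every extremal. Here $\partial_1$ is the derivative in the first argument. Without control delays one has $M=0$ on the whole interval, and the law is $H+N=c$, a corrected constancy of the Hamiltonian of the kind found in \cite{V}.
\end{example}

\begin{example}\label{ex:wild}
Equal weights do not suffice. Let $k=\tau=1$, $\varphi=0$, $p_0=1$, $p=0$, $\Omega=\{0,1,2\}$ and $[t_1,t_2]=[-2,4]$. Let $L$ be a polynomial in $(u_0,u_1)$ that gives the transitions $u_1\to u_0$ the following costs, with $\alpha_1,\alpha_2>0$:
\[
\begin{array}{c|c|c|c}
0\to0,\ \ 0\to1,\ \ 1\to2,\ \ 2\to2&1\to1&0\to2&\text{others}\\ \hline
0&\alpha_1&\alpha_2&3
\end{array}
\]
Given any measurable $E\subseteq[0,1)$, put $u=0$ for $t<0$, $u=2$ for $t\ge2$, and
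\[
u(x)=\one_E(x),\qquad u(x+1)=1+\one_E(x),\qquad 0\le x<1.
\]
This control has cost zero, so it is optimal. For $w=1$ and $0<x<1-h$,
\[
\dot C_s^w(x)=\frac{D_1^w(x+1)}{h}=\frac{\alpha_1-\alpha_2}{2}\cdot\frac{\one_E(x+h)-\one_E(x)}{h}.
\]
Up to additive constants, $C_s^w$ thus tends almost everywhere on $(0,1)$ to $\frac12(\alpha_1-\alpha_2)\one_E$, which is not constant in general. On the other hand, $D_1^w(x+1)=0$ if the ratio $w(x)/w(x+1)$ equals $\alpha_1/\alpha_2$ off $E$ and $\alpha_2/\alpha_1$ on $E$. Continuous approximations of this choice make the variation of $C_s^w$ on $(0,1-h)$ arbitrarily small.
\end{example}

\begin{example}
Condition \eqref{W} cannot be replaced by the usual pointwise minimum condition, in which the control is varied at one time only. In Example~\ref{ex:wild} take $\alpha_1=\alpha_2=3$ and $E=\emptyset$, and raise the cost of $2\to2$ to $1$. Along each progression $x+\mathbb Z$ the control reads $0,\dots,0,1,2,2$. Changing any single entry creates a transition of cost $3$ and removes transitions of total cost at most $2$. So the pointwise minimum condition holds, and so does \eqref{adj}. Yet $C=0$ at the smooth times in $(-2,0)$, and $C=1$ at the smooth times in $(3,4)$.
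\end{example}

\begin{thebibliography}{99}

\bibitem{BV} A. Boccia and R. B. Vinter, \emph{The maximum principle for optimal control problems with time delays}, SIAM J. Control Optim. \textbf{55} (2017). Theorem numbering as in the preliminary version, arXiv:1612.08393.

\bibitem{DLM} G. Dal Maso, P. G. LeFloch and F. Murat, \emph{Definition and weak stability of nonconservative products}, J. Math. Pures Appl. \textbf{74} (1995), 483--548.

\bibitem{DKM} V. Dorodnitsyn, R. Kozlov and S. Meleshko, \emph{Symmetries and first integrals for variational ODEs with delay}, arXiv:2303.09102.

\bibitem{DKM2} V. Dorodnitsyn, R. Kozlov and S. Meleshko, \emph{Delay ordinary differential equations: from Lagrangian approach to Hamiltonian approach}, arXiv:2409.08165.

\bibitem{E} I. Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. \textbf{47} (1974), 324--353.

\bibitem{FOT} G. S. F. Frederico, T. Odzijewicz and D. F. M. Torres, \emph{Noether's theorem for nonsmooth extremals of variational problems with time delay}, arXiv:1212.4932.

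\bibitem{FT} G. S. F. Frederico and D. F. M. Torres, \emph{Noether's symmetry theorem for variational and optimal control problems with time delay}, arXiv:1203.3656.

\bibitem{FMV} G. Fusco, M. Motta and R. Vinter, \emph{Optimal impulsive control for time delay systems}, arXiv:2402.11591.

\bibitem{G} T. Guinn, \emph{Reduction of delayed optimal control problems to nondelayed problems}, J. Optim. Theory Appl. \textbf{18} (1976), 371--377.

\bibitem{HL} C. Heredia and J. Llosa, \emph{Non-local Lagrangian mechanics: Noether theorem and Hamiltonian formalism}, arXiv:2105.10442.

\bibitem{KS} E. Kalai and D. Samet, \emph{On weighted Shapley values}, Internat. J. Game Theory \textbf{16} (1987), 205--222.

\bibitem{Lo} L. Lov\'asz, \emph{Submodular functions and convexity}, in Mathematical Programming: The State of the Art, Springer, 1983, 235--257.

\bibitem{MSS} D. Monderer, D. Samet and L. S. Shapley, \emph{Weighted values and the core}, Internat. J. Game Theory \textbf{21} (1992), 27--39.

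\bibitem{T1} D. F. M. Torres, \emph{On the Noether theorem for optimal control}, Eur. J. Control \textbf{8} (2002), 56--63.

\bibitem{T2} D. F. M. Torres, \emph{Quasi-invariant optimal control problems}, Port. Math. \textbf{61} (2004), 97--114.

\bibitem{V} R. B. Vinter, \emph{Optimal control problems with time delays: constancy of the Hamiltonian}, SIAM J. Control Optim. \textbf{57} (2019).

\bibitem{W} R. J. Weber, \emph{Probabilistic values for games}, in The Shapley Value (A. E. Roth, ed.), Cambridge Univ. Press, 1988, 101--119.

\end{thebibliography}

\end{document}
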